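\documentclass[preprint,11pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\P{\mathrm{P}}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{Waiting time tails in an accumulating priority L\'evy queue with mixed batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what happens in a stable linear accumulating priority (AP) queue with L\'evy input when one batch may carry work of several classes. The work that overtakes a tagged particle then need not form a L\'evy process. For light-tailed input, with arbitrary dependence between the classes, we find the exponential decay rate of the waiting time of every class and show that the AP discipline remains optimal in the large deviations sense. Finer properties change. Kleinrock's mean formula for the lowest class is exact if and only if the other classes are mutually independent. In the regime where long waits of the lowest class are caused by overtaking, and under a non-lattice condition, any dependence among the other classes turns the factor $t^{-3/2}$ in its tail into $t^{-1/2}$. The $t^{-1/2}$ law extends to a higher class under the corresponding conditions, provided that its decay rate is not also attained through a lower class.
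\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Consider a server whose work consists of infinitesimal particles of $N$ classes. A class $i$ particle gains priority at rate $b_i$ while it waits, where $b_1>\cdots>b_N$, and the server attends to the highest priority present. Kella and Ravner \cite{KR} studied this accumulating priority (AP) queue with independent subordinator inputs $J_1,\ldots,J_N$. A particle of the lowest class that finds work $V$ ahead of it waits until $t-X(t)$ reaches $V$, where
\begin{equation*}
X(t)=J_1(a_1t)+\cdots+J_{N-1}(a_{N-1}t),\qquad a_i=1-b_N/b_i\ ,
\end{equation*}
is the work that has overtaken it by time $t$. Their formula for the waiting time rests on $X$ being a L\'evy process. Independence of the inputs means that every batch consists of a single class. Yet one accident may bring patients of several levels of urgency, and one order may contain urgent and routine items. What happens when batches are mixed? Under static priorities very little, since the higher classes can be merged into one L\'evy stream. Under AP the parts of one batch overtake at different times, so $X$ has dependent increments.

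The AP discipline and its mean waiting times are due to Kleinrock \cite{K1964}, and the M/G/1 waiting time transforms to \cite{STZ}. Later work treats preemption \cite{FD}, non-linear and delayed accumulation \cite{LSTZ,BS}, and the maximum priority process \cite{BDOST}, always with independent classes. In the large deviations literature the discipline is called largest weighted delay first. Stolyar and Ramanan \cite{SR} found the decay rate of each class and proved that the discipline is optimal; see \cite{S2003} for networks. Their flows need not be L\'evy, but they are mutually independent. For static priorities, mixed batches were studied in \cite{TT}. Abate and Whitt \cite{AW} showed that the low priority tail in the static M/G/1 queue is, apart from a boundary case, either asymptotically exponential or of order $t^{-3/2}e^{-\gamma t}$; see also \cite{NZ}. We know of no analysis of the AP queue with dependent classes.

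We allow $(J_1,\ldots,J_N)$ to be any subordinator satisfying the stability and light tail assumption (A) below. If $J_1,\ldots,J_{N-1}$ are dependent, then Kleinrock's formula strictly underestimates the mean wait of the lowest class (Proposition~\ref{prop:mean}). Nevertheless, the decay rates of all classes are explicit and the optimality found in \cite{SR} persists (Theorem~\ref{thm:rates}). The main result, Theorem~\ref{thm:half}, concerns a class $k$ whose long waits are caused by overtaking, in a sense given by two explicit inequalities. If $J_1,\ldots,J_{k-1}$ are dependent and a non-lattice condition holds, then its waiting time satisfies
\begin{equation*}
\P(W_k>t)\sim C\,t^{-1/2}e^{-\gamma_kt}\ .
\end{equation*}
For the lowest class, Theorem~\ref{thm:lowest} shows that without this dependence the power is $t^{-3/2}$. Thus arbitrarily rare mixed batches change the exponent. That theorem also gives the exact constants in the remaining regimes with dependence.

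Two observations take the place of the L\'evy property. First, the classes within a batch are served in order, and this lets us bound the joint exponential moments of the input one class at a time. Second, with mixed batches the most likely overtaking path is concave and not linear. The tagged particle is then at risk of being served only at the very beginning and the very end of a long wait.

\section{Technical preliminaries}\label{sec:prelim}

Let $N\ge2$ and let $\Pi$ be a Poisson random measure on $\R\times\R_+^N$ with mean measure $ds\,\nu(dx)$. An atom $(s,x)$ is a batch that brings $x_i$ units of class $i$ work at time $s$. With drifts $c_i\ge0$, the class $i$ input during a set of times $A$ is
\begin{equation*}
J_i(A)=c_i|A|+\int_{A\times\R_+^N}x_i\,\Pi(ds,dx)\ ,
\end{equation*}
and $J_i(t)=J_i((0,t])$. The processes $J_1,\ldots,J_k$ are independent if and only if $\nu(x_l>0,x_i>0)=0$ for all $l<i\le k$. Otherwise we call them dependent. Put $\rho_i=\E J_i(1)$, $S_k(x)=x_1+\cdots+x_k$ and
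\begin{equation*}
\Lambda_k(\theta)=\log\E e^{\theta(J_1(1)+\cdots+J_k(1))}=\theta S_k(c)+\int\big(e^{\theta S_k}-1\big)d\nu\ ,
\end{equation*}
with $S_0=\Lambda_0=0$. The following is assumed throughout.

\begin{itemize}
\item[(A)] Each $\rho_i$ is positive, $\rho=\sum_i\rho_i<1$, the process $J_1$ has jumps, and each set $\{\theta\in\R:\Lambda_k(\theta)<\infty\}$ is open.
\end{itemize}

The last condition holds, for instance, for bounded batches, with finite or infinite $\nu$. Under (A), for $k\ge1$ the function $\Lambda_k$ is strictly convex and $\Lambda_k(\theta)=\theta$ has a unique positive root $\kappa_k$. Let $Q_k$ be the workload just before time $0$ in a stationary unit rate queue fed only by $J_1+\cdots+J_k$. The Cram\'er--Lundberg estimates \cite{BD,DM} state that
\begin{equation}\label{eq:cramer}
\P(Q_k>v)\le e^{-\kappa_kv},\qquad \lim_{v\to\infty}e^{\kappa_kv}\P(Q_k>v)=\frac{1-\Lambda_k'(0)}{\Lambda_k'(\kappa_k)-1}\ .
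\end{equation}

Particles are sampled in proportion to their mass. By the Mecke formula \cite{LP}, the input seen by a tagged class $k$ particle arriving at time $0$ is the ordinary input together with an independent batch $x^0$ at time $0$, where
\begin{equation*}
\P(x^0\in dx)=\big(c_k\delta_0(dx)+x_k\nu(dx)\big)/\rho_k\ .
\end{equation*}
The particle has a uniform position in the class $k$ part of this batch. This is the multi-class form of the PASTA property in \cite{KR}.

From now on $C$ and $\varepsilon$ are positive constants that may change from line to line. We often tilt $\Pi$. If $f\ge0$ and $\iint(e^f-1)\,ds\,d\nu<\infty$, then this integral equals $\log\E e^{\int fd\Pi}$. Under the probability measure with density proportional to $e^{\int fd\Pi}$, the measure $\Pi$ is Poisson with mean $e^fds\,d\nu$.

\begin{lemma}\label{lem:conc}
Fix $\alpha>0$. Under any such tilted measure, let $F=\alpha J_1(A)+F'$, where $F'$ is independent of the input during $A$. Then for every interval $I$ of length one, the probability that $F\in I$ is at most $C(1+|A|)^{-1/2}$, where $C$ depends only on $\alpha$ and $\nu$.
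\end{lemma}
\begin{proof}
Since $e^f\ge1$, the tilted Poisson measure is the sum of a copy of the original one and an independent Poisson measure. So $F$ has an independent summand with the original law of $\alpha J_1(|A|)$. A sum of $n$ i.i.d.\ non-degenerate variables falls in a unit interval with probability at most $Cn^{-1/2}$ \cite[Ch.~2]{Pe}, and adding an independent variable preserves this bound.
\end{proof}

We also use Stone's local limit theorem \cite{St}. If $\xi$ is a L\'evy process and $\xi(1)$ is non-lattice with mean $1$ and variance $\varsigma^2$, then, as $n\to\infty$ through the integers,
\begin{equation}\label{eq:stone}
\sqrt{2\pi\varsigma^2n}\ \P(\xi(n)-n\in I)\to|I|\ ,
\end{equation}
uniformly over the intervals $I$ contained in a bounded set.

\section{L\'evy driven AP queue with mixed batches}\label{sec:model}

Let $b_1>\cdots>b_N>0$ and $u_i=1/b_i$. A class $i$ particle that arrives at time $s$ and is served at time $d\ge s$ is waiting during $[s,d)$, and its priority at time $r$ is $b_i(r-s)$. We take the discipline from \cite{KR} and use only the following properties. The server works at rate one whenever a particle is waiting, and never faster. Each class is served in order of arrival, with a fixed order inside a batch. No particle is served while one of strictly higher priority is waiting. The schedule is jointly stationary with the input and does not anticipate it.

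\subsection{Overtaking and the mean waiting time}\label{sec:over}

Tag a class $k$ particle that arrives at time $0$, and let $W=W_k$ be its waiting time. Let $V$ be the work of classes $1,\ldots,k-1$ present at time $0$, including that in $x^0$, plus the class $k$ work ahead of the particle. Let $Y(r)$ be the work of classes $k+1,\ldots,N$ served during $(0,r]$. For $i\le k$ put $a_i=1-b_k/b_i$, and define
\begin{equation*}
X(r)=X_k(r)=\sum_{i<k}J_i(a_ir),\qquad M_t=\sup_{0\le r\le t}\big(r-X(r)\big)\ .
\end{equation*}
Note that $V$ is independent of $X$ and that $V\ge Q_k$.

\begin{lemma}\label{lem:path}
Almost surely $r\le V+Y(r)+X(r)$ for $0\le r<W$, and $V+Y(W)+X(W-)\le W$, where $X(0-)=0$.
\end{lemma}
\begin{proof}
For $r<W$ the server is busy throughout $(0,r]$. A particle of class $i<k$ served at a time $r'\le r$ has priority at least $b_kr'$, so it arrived by time $a_ir$. A class $k$ particle served then is ahead of the tagged one. This gives the first inequality. If $W>0$, each particle counted in $V$ or in $X(W-)$ either precedes the tagged one in its own class or would have strictly higher priority at time $W$. Hence it has been served by then. If $W=0$, then almost surely $x^0=0$ and no older work is waiting, so $V=0$.
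\end{proof}

In particular,
\begin{equation}\label{eq:incl}
\{V>M_t\}\subset\{W>t\},\qquad\text{and for }k=N\text{ also}\qquad\{W>t\}\subset\{V\ge M_t\}\ .
\end{equation}

A batch $x$ arriving in $(a_{i+1}t,a_it]$ contributes $S_i(x)$ to $X(t)$. Therefore $\log\E e^{\theta X(t)}=t\Psi_k(\theta)$, where
\begin{equation}\label{eq:Psi}
\Psi_k=\sum_{i<k}(a_i-a_{i+1})\Lambda_i=\sum_{i<k}a_i(\Lambda_i-\Lambda_{i-1})\ .
\end{equation}
So $X$ always has the one-dimensional distributions of a subordinator; it is a time-stable process in the sense of \cite{Ma,KM}. One might hope that the results of \cite{KR} remain true with this exponent. This fails already for the mean.

\begin{proposition}\label{prop:mean}
For the lowest class,
\begin{equation*}
\E W_N\ge\frac{\E V}{1-\sum_{i<N}a_i\rho_i}\ ,
\end{equation*}
with equality if and only if $J_1,\ldots,J_{N-1}$ are independent.
\end{proposition}
\begin{proof}
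Let $T=\inf\{t:M_t>V\}$. By \eqref{eq:incl}, $W=T$ unless $V$ is one of the countably many levels at which $M$ is constant on an interval. This has probability zero. Indeed, $V$ is independent of $X$ and has no atom in $(0,\infty)$, while $0$ is not such a level because $X(r)/r\to\sum a_ic_i<1$ as $r\downarrow0$. The bound $\P(T>t)\le\E e^{\theta V}e^{-t(\theta-\Psi_N(\theta))}$ with small $\theta>0$ shows that $\E T<\infty$. Since $r-X(r)$ has no upward jumps, $T=V+X(T)$. If $J_1,\ldots,J_{N-1}$ are independent, then $X$ is a subordinator and Wald's identity gives equality, as in \cite{KR}.

In general, let $T^{s,x}\ge T$ be the value of $T$ after a batch $(s,x)$ is added. The Mecke formula gives
\begin{equation*}
\E J_i(a_iT)=c_ia_i\E T+\int x_i\,\E\big|\{s>0:s\le a_iT^{s,x}\}\big|\,\nu(dx)\ .
\end{equation*}
The set on the right contains $(0,a_iT]$. If $i\ge2$ and $s\le a_{i-1}T$, then $T^{s,x}\ge V+X(T)+S_{i-1}(x)=T+S_{i-1}(x)$. Hence
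\begin{equation*}
\Big(1-\sum_{i<N}a_i\rho_i\Big)\E T\ge\E V+\sum_{i=2}^{N-1}\int x_i\,\E\min\big\{(a_{i-1}-a_i)T,\ a_iS_{i-1}(x)\big\}\,\nu(dx)\ ,
\end{equation*}
and the last sum is positive when $J_1,\ldots,J_{N-1}$ are dependent.
\end{proof}

\subsection{Decay rates of all classes}\label{sec:rates}

Define
\begin{equation*}
\gamma_k=\max_{0\le\theta\le\kappa_k}\big(\theta-\Psi_k(\theta)\big)>0,\qquad g_k=\gamma_k/b_k\ ,
\end{equation*}
and let $\theta_k$ be the maximiser. If $\Psi_k'(\kappa_k)\le1$ then $\theta_k=\kappa_k$. Otherwise $\theta_k<\kappa_k$ and $\Psi_k'(\theta_k)=1$. The functions $K_k(\theta)=u_k(\theta-\Psi_k(\theta))$ satisfy $K_k(\theta_k)=g_k$ and
\begin{equation}\label{eq:K}
\begin{split}
K_k(\theta)&=u_k\theta-\sum_{i<k}(u_k-u_i)(\Lambda_i-\Lambda_{i-1})(\theta)\ ,\\
K_{k+1}(\theta)&=K_k(\theta)+(u_{k+1}-u_k)\big(\theta-\Lambda_k(\theta)\big)\ .
\end{split}
\end{equation}
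The next estimate controls the interference of the lower classes. It is proved in the appendix.

\begin{proposition}\label{prop:upper}
Let $0<\vartheta<\kappa_k$ and $g=K_k(\vartheta)$, and suppose that $g<g_j$ for all $j>k$. If $k\ge2$, then for $t\ge1$ and $0\le L\le t$,
\begin{equation*}
\P(W_k>t)\le Ct^{-1/2}e^{-b_kgt},\qquad \P\big(W_k>t,\,Y(t)>Y(L)\big)\le Ce^{-\varepsilon L}t^{-1/2}e^{-b_kgt}\ .
\end{equation*}
For $k=1$ the same bounds hold without the factor $t^{-1/2}$.
\end{proposition}

For lower bounds we change measure. Write $\theta,\gamma,\Psi$ for $\theta_k,\gamma_k,\Psi_k$, and let $\P_t$ have density $e^{\theta X(t)-t\Psi(\theta)}$, so that for every event $G$
\begin{equation}\label{eq:tilt}
\P(G)=e^{-\gamma t}\,\E_t\big[e^{-\theta(X(t)-t)};G\big]\ .
\end{equation}
Under $\P_t$ the batches in $(a_{i+1}t,a_it]$ have intensity $e^{\theta S_i}\nu$, for $1\le i<k$. This intensity is non-increasing in the arrival time. Thus $\E_tX(r)=t\mu(r/t)$ for $r\le t$, where $\mu$ is a concave function on $[0,1]$ that does not depend on $t$, with $\mu(0)=0$ and $\mu(1)=\Psi'(\theta)\le1$.

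Fix $\beta>0$. We have $\E_tX(r)\ge\Psi'(\theta)r$. Kolmogorov's inequality, applied to each $J_i$, then shows that with $\P_t$-probability tending to one
\begin{equation*}
M_t\le(1-\Psi'(\theta)+\beta)t\qquad\text{and}\qquad X(t)\le(\Psi'(\theta)+\beta)t\ .
\end{equation*}
Intersect this with the independent event $Q_k>(1-\Psi'(\theta)+\beta)t$, and apply \eqref{eq:tilt} and \eqref{eq:cramer}. Since $(\kappa_k-\theta)(1-\Psi'(\theta))=0$ and $\beta$ is arbitrary,
\begin{equation}\label{eq:lower}
\P(Q_k>M_t)\ge e^{-\gamma_kt+o(t)}\ .
\end{equation}

\begin{theorem}\label{thm:rates}
Under (A), for every class $k$,
\begin{equation*}
\lim_{t\to\infty}\frac1t\log\P(W_k>t)=-b_k\min_{j\ge k}g_j\ .
\end{equation*}
Moreover, let $W_1',\ldots,W_N'$ be the waiting times under any schedule that is jointly stationary with the input and serves at rate at most one. Then
\begin{equation*}
\liminf_{p\to\infty}\frac1p\log\max_i\P(b_iW_i'>p)\ge-\min_jg_j\ ,
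\end{equation*}
and the AP discipline attains this bound.
\end{theorem}
\begin{proof}
Every $g\in(0,\min_{j\ge k}g_j)$ equals $K_k(\vartheta)$ for some $\vartheta\in(0,\theta_k)$, so Proposition~\ref{prop:upper} gives the upper bound in the first statement. The lower bound with $j=k$ follows from \eqref{eq:incl}, \eqref{eq:lower} and $V\ge Q_k$.

For $j>k$ let $p=b_kt$ and $s_0=-(u_j-u_k)p$. Consider the event in \eqref{eq:lower} for class $j$ and horizon $u_jp$, with the time origin moved to $s_0$. On this event, at each time $s_0+r$ with $0\le r\le u_jp$ there is waiting work of priority at least $b_jr$. The priority $b_k(s_0+r)$ of the tagged class $k$ particle is smaller than this for $r<u_jp$. Hence $W_k\ge s_0+u_jp=t$, and $\P(W_k\ge t)\ge e^{-g_jp+o(p)}$.

For the second statement we use a deadline argument, as in \cite{SR}. Fix $j$ and $v\ge u_j$, and put $A_p=\sum_{i\le j}J_i((v-u_i)p)$. If $A_p>vp+1$, then at least one unit of this work is served after time $vp$, and so has weighted delay above $p$. Taking the expected amount of such work gives
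\begin{equation*}
\P(A_p>vp+1)\le vp\,\max_i\P(b_iW_i'>p)\ .
\end{equation*}
As in \eqref{eq:Psi}, $A_p$ has the one-dimensional distributions of a subordinator, and
\begin{equation*}
v\vartheta-p^{-1}\log\E e^{\vartheta A_p}=K_j(\vartheta)+(v-u_j)\big(\vartheta-\Lambda_j(\vartheta)\big)\ .
\end{equation*}
Choose $v$ so that this concave function has derivative zero at $\theta_j$. If $\theta_j<\kappa_j$ take $v=u_j$. If $\theta_j=\kappa_j$ the choice is possible because $K_j'(\kappa_j)\ge0$ and $\Lambda_j'(\kappa_j)>1$. In both cases the maximum is $g_j$, and Cram\'er's theorem gives $\P(A_p>vp+1)=e^{-g_jp+o(p)}$. The first statement shows that AP attains the bound.
\end{proof}

\subsection{The $t^{-1/2}$ law}\label{sec:half}

Let $k\ge2$. The slope of $\mu$ at the right end of $[0,1]$ is
\begin{equation*}
m_k=\sum_{i<k}a_i\Big(c_i+\int x_ie^{\theta S_i}d\nu\Big)\ .
\end{equation*}
Differentiating \eqref{eq:Psi} gives
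\begin{equation}\label{eq:gap}
\Psi'(\theta)-m_k=\sum_{i<k}a_i\int S_{i-1}\big(e^{\theta S_i}-e^{\theta S_{i-1}}\big)d\nu\ .
\end{equation}
The right side is non-negative, and it is positive exactly when $J_1,\ldots,J_{k-1}$ are dependent. So $\mu$ is non-linear exactly in that case. For integers $n\ge1$ and $t\ge2n$ put $\hat X(y)=X(t)-X(t-y)$ and
\begin{equation*}
B_n=\{X(r)\le r+1\text{ for some }r\in[n,t/2]\}\cup\{\hat X(y)\ge y\text{ for some }y\in[n,t/2]\}\ .
\end{equation*}

\begin{lemma}\label{lem:ends}
The following bounds hold uniformly in $n$ and $t\ge2n$.
\begin{itemize}
\item[(a)] If $\Psi'(\theta)=1$ and $J_1,\ldots,J_{k-1}$ are dependent, then $\P_t(B_n)\le Ce^{-\varepsilon n}$, and $\P_t(B_n,\,X(t)\in I)\le Ce^{-\varepsilon n}t^{-1/2}$ for all unit intervals $I$.
\item[(b)] If $\Psi'(\theta)<1$, then $\P_t(\hat X(y)\ge y\text{ for some }y\in[n,t])\le Ce^{-\varepsilon n}$.
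\end{itemize}
\end{lemma}
\begin{proof}
(a) Here $\beta=2\mu(1/2)-1>0$. Concavity gives $\E_tX(r)\ge(1+\beta)r$ and $\E_t\hat X(y)\le(1-\beta)y$ for $r,y\le t/2$. For an integer $j\in[n,t/2]$ let $y_j=\min\{j+1,t/2\}$, and let $Z$ stand for either $j-X(j)$ or $\hat X(y_j)-y_j$. By monotonicity, on $B_n$ one of these variables is at least $-2$.

We have $\E_tZ\le-\beta j$. Also, $Z$ is a constant plus $\int f\,d\Pi$, where $f$ vanishes outside a subset of $(0,a_1t]$ of length at most $N(j+1)$, and $|f|\le S_i$ on $(a_{i+1}t,a_it]$. The point $\theta$ is interior to the domain of each $\Lambda_i$ with $i<k$. Hence $\log\E_te^{\lambda Z}\le-\lambda\beta j+C\lambda^2j$ for small $\lambda>0$. Fix $\lambda\le\theta$ so small that this is at most $-\varepsilon j$, and let $\P'$ be $\P_t$ tilted by $e^{\lambda Z}$. For any event $G$,
\begin{equation*}
\P_t(Z\ge-2,\ G)\le Ce^{-\varepsilon j}\,\P'(G)\ .
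\end{equation*}
Since $\lambda\le\theta$, the measure $\P'$ is a tilt of $\P$ by a non-negative function. Lemma~\ref{lem:conc} with $A=(a_2t,a_1t]$ gives $\P'(X(t)\in I)\le Ct^{-1/2}$. Summing over $j$ proves both bounds.

(b) Concavity gives $\E_t\hat X(y)\le\Psi'(\theta)y$ for all $y\le t$. Repeat the argument with $y_j=\min\{j+1,t\}$.
\end{proof}

Next we describe the end of the path. For $y\le n$, the variable $\hat X(y)$ is the sum over $i<k$ of the class $i$ input in $(a_i(t-y),a_it]$. For large $t$ the $i$th interval lies in $(a_{i+1}t,a_it]$, so these inputs are independent. Therefore, under $\P_t$ and for large $t$,
\begin{equation*}
R_n=\sup_{0\le y\le n}\big(\hat X(y)-y\big)
\end{equation*}
has the law of the same supremum for a subordinator with Laplace exponent
\begin{equation*}
\eta(\alpha)=\sum_{i<k}a_i\Big(c_i\alpha+\int(1-e^{-\alpha x_i})e^{\theta S_i}d\nu\Big)\ .
\end{equation*}
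This subordinator has mean $m_k$, and $\eta(\theta)=\Psi(\theta)$ by \eqref{eq:Psi}. Let $\chi_n$ be the value of $\E_te^{-\theta R_n}$ for large $t$. In both cases of Lemma~\ref{lem:ends} we have $m_k<1$, and the generalised Pollaczek--Khinchine formula \cite{DM} yields
\begin{equation}\label{eq:PK}
\lim_{n\to\infty}\chi_n=\frac{(1-m_k)\theta}{\theta-\eta(\theta)}=\frac{(1-m_k)\theta}{\gamma}\ .
\end{equation}

The beginning of the path is described by the law $\tilde\P$ under which the batches after time $0$ have intensity $e^{\theta S_{k-1}}\nu$, while the drifts, the past and $x^0$ are unchanged. For large $t$, the laws $\P_t$ and $\tilde\P$ agree on events determined by time $n$. Under $\tilde\P$ the tagged particle may wait for ever. We can now state the main result.

\begin{theorem}\label{thm:half}
Assume (A). Suppose that $J_1,\ldots,J_{k-1}$ are dependent, that $X_k(1)$ is non-lattice, and that
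\begin{equation}\label{eq:regime}
\Psi_k'(\kappa_k)>1\qquad\text{and}\qquad g_k<g_j\quad\text{for all }j>k\ .
\end{equation}
Then $m_k<1$, the constant $H_k=\tilde\E\big[e^{\theta_k(V+Y(\infty))};W_k=\infty\big]$ lies in $(0,\infty)$, and
\begin{equation*}
\P(W_k>t)\sim\frac{(1-m_k)H_k}{\gamma_k\sqrt{2\pi\Psi_k''(\theta_k)}}\ t^{-1/2}e^{-\gamma_kt},\qquad t\to\infty\ .
\end{equation*}
\end{theorem}
\begin{proof}
Here $\theta<\kappa_k$ and $\Psi'(\theta)=1$, so $m_k<1$ by \eqref{eq:gap}. Put $\Delta_t=X(t)-t$ and $h(t)=(2\pi\Psi''(\theta)t)^{-1/2}e^{-\gamma t}$. Proposition~\ref{prop:upper} applies with $\vartheta=\theta$, and in particular $\P(W>t)\le Ch(t)$. For the moment assume that $\E e^{\theta V}<\infty$.

Fix $L\ge0$ and an integer $n>L$, and write $V_L=V+Y(L)\le V+L$. We claim that, for $t\ge2n$,
\begin{align}
\{W>t\}&\supset\{W>n,\ V_L+\Delta_t>R_n\}\setminus B_n\ ,\label{eq:in}\\
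\{W>t\}&\subset\{W>n,\ V_L+\Delta_t\ge R_n\}\cup\{W>t,\ Y(t)>Y(L)\}\ .\label{eq:out}
\end{align}
On the right side of \eqref{eq:in} we have $\sup_{n\le r\le t}(r-X(r))\le\max\{-1,R_n-\Delta_t\}<V_L$. The second inequality of Lemma~\ref{lem:path} then rules out $W\in(n,t]$. The first inequality of that lemma, at $r=t-y$ with $y\le n$, gives \eqref{eq:out}.

We evaluate the main term by tilting and a local limit theorem, following Bahadur and Rao \cite{BR}. Let $\mathcal G$ be generated by everything up to time $n$ and by the input in the windows $(a_i(t-n),a_it]$, $i<k$. For large $t$ these time sets are disjoint. Under $\P_t$ the variable $X(t)$ is then the sum of a $\mathcal G$-measurable part, whose law does not depend on $t$, and an independent remainder. Let $\xi$ be a subordinator with cumulant function $\Psi(\theta+\cdot)-\Psi(\theta)$. Only a bounded length has been removed from each $(a_{i+1}t,a_it]$. So, for a fixed integer $n'$, the remainder is distributed as $\xi(\lfloor t\rfloor-n')$ plus an independent variable that is tight as $t\to\infty$. By \eqref{eq:stone}, with Lemma~\ref{lem:conc} to control the tails,
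\begin{equation*}
\sqrt{2\pi\Psi''(\theta)t}\ \E_t\big[e^{-\theta\Delta_t};\Delta_t>z\,\big|\,\mathcal G\big]\to\theta^{-1}e^{-\theta z}
\end{equation*}
for each $z$ and each value of the $\mathcal G$-measurable part. The left side is at most $Ce^{-\theta z}$. Take $z=R_n-V_L$. Since $R_n$ is independent of everything up to time $n$, formula \eqref{eq:tilt} and dominated convergence give
\begin{equation*}
\frac{\P(W>n,\ V_L+\Delta_t>R_n)}{h(t)}\to\frac{\chi_n}{\theta}\,\tilde\E\big[e^{\theta V_L};W>n\big]\ ,
\end{equation*}
and the same holds with $V_L+\Delta_t\ge R_n$.

For the error in \eqref{eq:in}, condition on $V$, apply \eqref{eq:tilt}, and sum Lemma~\ref{lem:ends}(a) over unit intervals. This yields
\begin{equation*}
\P(B_n,\ \Delta_t\ge-V-L)\le Ce^{-\varepsilon n}e^{\theta L}\,\E e^{\theta V}\,h(t)\ .
\end{equation*}
The last event in \eqref{eq:out} has probability at most $Ce^{-\varepsilon L}h(t)$ by Proposition~\ref{prop:upper}. Let $t\to\infty$ and then $n\to\infty$, and use \eqref{eq:PK}. With $H(L)=\tilde\E[e^{\theta V_L};W=\infty]$ we obtain
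\begin{equation*}
\frac{1-m_k}{\gamma}H(L)\le\liminf_{t\to\infty}\frac{\P(W>t)}{h(t)}\le\limsup_{t\to\infty}\frac{\P(W>t)}{h(t)}\le\frac{1-m_k}{\gamma}H(L)+Ce^{-\varepsilon L}\ .
\end{equation*}
As $L\to\infty$ we have $H(L)\uparrow H_k$, and $H_k<\infty$ because $\P(W>t)\le Ch(t)$.

It remains to prove that $\E e^{\theta V}<\infty$ and $H_k>0$. Under $\tilde\P$ we have $X(r)/r\to\mu'(0+)>1$, so $M_\infty<\infty$ almost surely. Also $\{V>M_\infty\}\subset\{W=\infty\}$ by \eqref{eq:incl}. The lower bound above can be derived on the event $\{V\le v\}$, where no integrability is needed. Together with $\P(W>t)\le Ch(t)$ it gives $\tilde\E[e^{\theta V};M_\infty<V\le v]\le C$ for all $v$. As $V$ and $M_\infty$ are independent, $\E e^{\theta V}<\infty$.

Finally, $\P(V>1)>0$ by \eqref{eq:cramer}. The supremum $M_\infty$ stays finite if the batches in $(0,a_1]$ are deleted. With positive probability these batches bring more class $1$ work than that finite value, and then $M_\infty\le1$. Hence $H_k>0$.
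\end{proof}

The second condition in \eqref{eq:regime} is empty for $k=N$. For $k<N$ it holds once $b_{k+1}$ is small enough, since \eqref{eq:K} gives $g_j\ge K_j(\kappa_j)\ge(u_{k+1}-u_k)(\kappa_j-\Lambda_k(\kappa_j))$ for $j>k$.

\subsection{The regimes of the lowest class}\label{sec:lowest}

Let $k=N$ and $\kappa=\kappa_N$. Here $V=Q_N+S_{N-1}(x^0)+Ux_N^0$, where $U$ is uniform on $(0,1)$ and $Q_N$, $x^0$, $U$ are independent. The contribution of the batch $x^0$ has moment generating function $(\Lambda_N(\vartheta)-\Lambda_{N-1}(\vartheta))/(\rho_N\vartheta)$. By \eqref{eq:cramer} and dominated convergence, the function $q(v)=e^{\kappa v}\P(V>v)$ is bounded and converges, as $v\to\infty$, to
\begin{equation*}
q_\infty=\frac{1-\rho}{\Lambda_N'(\kappa)-1}\cdot\frac{\kappa-\Lambda_{N-1}(\kappa)}{\rho_N\kappa}\ .
\end{equation*}

\begin{theorem}\label{thm:lowest}
Assume (A), and let $C_N=q_\infty(1-m_N)\kappa/\gamma_N$.
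\begin{itemize}
\item[(i)] If $\Psi_N'(\kappa)<1$, then $\P(W_N>t)\sim C_Ne^{-\gamma_Nt}$.
\item[(ii)] If $\Psi_N'(\kappa)=1$ and $J_1,\ldots,J_{N-1}$ are dependent, then $\P(W_N>t)\sim\frac12C_Ne^{-\gamma_Nt}$.
\item[(iii)] Let $\Psi_N'(\kappa)>1$ and let $X_N(1)$ be non-lattice. Then $e^{\gamma_Nt}\P(W_N>t)$ is of exact order $t^{-1/2}$ if $J_1,\ldots,J_{N-1}$ are dependent, and of exact order $t^{-3/2}$ if they are independent.
\end{itemize}
\end{theorem}
\begin{proof}
In (i) and (ii) we have $\theta=\kappa$. With $\Delta_t=X(t)-t$, formula \eqref{eq:tilt} gives
\begin{equation}\label{eq:pole}
e^{\gamma t}\P(V>M_t)=\E_t\big[q(M_t)e^{-\theta(M_t+\Delta_t)}\big]\ .
\end{equation}
The integrand is bounded, because $M_t+\Delta_t=\sup_{y\le t}(\hat X(y)-y)\ge0$. The function $e^{\kappa v}\P(V\ge v)$ is also bounded with limit $q_\infty$. So by \eqref{eq:incl} it suffices to find the limit of \eqref{eq:pole}.

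In case (i), $M_t\ge-\Delta_t\to\infty$ in $\P_t$-probability. By Lemma~\ref{lem:ends}(b), $M_t+\Delta_t=R_n$ outside an event of probability at most $Ce^{-\varepsilon n}$. Let $t\to\infty$, then $n\to\infty$, and use \eqref{eq:PK}.

In case (ii), outside $B_n$ we have $M_t=\max\{M_n,R_n-\Delta_t\}$, where $0\le M_n\le n$. Under $\P_t$ the variable $\Delta_t/\sqrt t$ is asymptotically centred normal. It is asymptotically independent of $R_n$, since the windows that determine $R_n$ make a tight contribution to it. When $\Delta_t$ is large and positive, the integrand in \eqref{eq:pole} is close to $0$. When $\Delta_t$ is large and negative, it is close to $q_\infty e^{-\theta R_n}$. Each alternative has limiting probability $1/2$, and the claim follows from Lemma~\ref{lem:ends}(a) and \eqref{eq:PK}.

The dependent case of (iii) is Theorem~\ref{thm:half}. In the independent case we give the classical argument. Now $Z_r=r-X(r)$ is a spectrally negative L\'evy process. Let $T_v$ be its first passage time above $v$. Kendall's identity $r\P(T_v\in dr)dv=v\P(Z_r\in dv)dr$ \cite[Ch.~VII]{Be} and \eqref{eq:tilt} give, for integers $j\ge0$,
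\begin{equation*}
\int_j^{j+1}\P(T_v>t)\,dv=\int_t^\infty\frac{e^{-\gamma r}}{r}\,\E_r\big[Z_re^{\theta Z_r};\,j<Z_r\le j+1\big]dr\ .
\end{equation*}
By Lemma~\ref{lem:conc} this is at most $C(j+1)e^{\theta j}t^{-3/2}e^{-\gamma t}$. For $j=0$ and large $t$ it is at least $\varepsilon t^{-3/2}e^{-\gamma t}$, by \eqref{eq:stone}. Both bounds pass to $\P(W>t)$ through \eqref{eq:incl}, because $T_v$ increases in $v$, $\E[(V+2)e^{\theta V}]<\infty$ and $\P(V>1)>0$.
\end{proof}

As an example, take $N=3$ and $(b_1,b_2,b_3)=(4,2,1)$. Batches arrive at rate $1/5$, have standard exponential sizes, and are divided equally between classes $1$ and $2$. Class $3$ is a constant flow of rate $1/5$. Then $\kappa_3=3/4$ and
\begin{equation*}
\Psi_3(\theta)=\frac{\theta}{20(2-\theta)}+\frac{\theta}{10(1-\theta)},\qquad\Psi_3'(\kappa_3)=1.664\ .
\end{equation*}
So the $t^{-1/2}$ law applies, with $\theta_3\approx0.674$, $\gamma_3\approx0.442$ and $1-m_3\approx0.358$.

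\section{Concluding remarks}\label{sec:conclusion}

On the logarithmic scale, the dependence between the classes enters only through the laws of the partial sums $J_1+\cdots+J_k$. On the finer scale a new quantity appears, the gap \eqref{eq:gap}. It lowers the final slope of the overtaking path and, in the regime \eqref{eq:regime}, determines the factor $1-m_k$ in front of $t^{-1/2}$. The other factor $H_k$ is given as an expectation for an overloaded queue, and we have no closed form for it.

For a class $k<N$ outside the hypotheses of Theorem~\ref{thm:half} we have determined the decay rate but not the exact asymptotics. It would also be interesting to know whether the optimality in Theorem~\ref{thm:rates} survives negative dependence between the classes, as in a renewal stream with randomly assigned labels. Inequality \eqref{eq:key} below uses the fact that the components of a subordinator can only be positively dependent.

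\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We cut the busy period into stages according to the lowest class still to be served, and tilt the work of each stage by its own parameter.

\emph{Parameters.} Put $\vartheta_k=\vartheta$, and note that $g>0$ by \eqref{eq:K}. If $k<N$, then $K_{k+1}(\vartheta)>g$, again by \eqref{eq:K}. Choose $g'>g$ smaller than $K_{k+1}(\vartheta)$ and than every $g_j$ with $j>k$. For $j>k$ let $\vartheta_j$ be the least positive root of $K_j=g'$. Then $\vartheta_j<\kappa_j$, so $K_{j+1}(\vartheta_j)>g'$ for $k\le j<N$. It follows that
\begin{equation*}
\vartheta_k>\vartheta_{k+1}>\cdots>\vartheta_N>0\qquad\text{and}\qquad\vartheta_j-\Lambda_j(\vartheta_j)>0\quad(k\le j\le N)\ .
\end{equation*}

\emph{Stages.} Suppose $W>0$. Let $\sigma$ be the last time in $(-\infty,0]$ at which the left limit of the total workload is zero. The server is busy on $(\sigma,W)$, and we disregard particles that arrived before $\sigma$. Put $(t_k,p_k)=(W,b_kW)$ and $(t_{N+1},p_{N+1})=(\sigma,0)$. For $j=N,\ldots,k+1$ let $t_j$ be the supremum of the service times in $[\sigma,W)$ of particles of classes $j,\ldots,N$, with $t_j=\sigma$ if there are none.

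If $t_j=t_{j+1}$, put $p_j=p_{j+1}$. Otherwise choose a sequence of class $j$ particles, served in $(t_{j+1},t_j]$ and before $W$, whose service times tend to $t_j$ and whose arrival times converge. Let $p_j$ be the limit of their priorities at service. For $j=k$ the tagged particle plays the role of this sequence. Finally put $e_{ij}=t_j-u_ip_j$ for $k\le j\le N+1$ and $i\le\min\{j,N\}$. For these indices:
\begin{itemize}
\item[(a)] if $j>k$, a class $i$ particle arriving in $[\sigma,e_{ij})$ is served by time $t_j$, and before $W$;
\item[(b)] a class $i$ particle served before $t_j$ has arrived by time $e_{ij}$.
\end{itemize}
Both claims are trivial for $j=N+1$, and are inherited from $j+1$ when $j>k$ and $t_j=t_{j+1}$. In the other cases let $s'$ and $d'$ be the arrival and service times of a late member of the sequence. A class $i$ particle arriving at $s<e_{ij}$ satisfies $b_i(d'-s)>b_j(d'-s')$, so it cannot be waiting at $d'$. This proves (a). If it arrives at $s>e_{ij}$ and is served at $d<t_j$, then $s'<s\le d<d'$ and $b_i(d'-s)<b_j(d'-s')$. As $b_i\ge b_j$, this inequality also holds with $d$ in place of $d'$, which contradicts the priority rule. This proves (b).

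For $k\le j\le N$ write $\tau_j=t_j-t_{j+1}\ge0$ and
\begin{equation*}
\ell_j=e_{jj}-e_{j,j+1}=\tau_j-u_j(p_j-p_{j+1})\ .
\end{equation*}
Either $\ell_j=0$ by definition, or $e_{jj}$ is the limiting arrival time of the sequence, and then (a) for the index $j+1$ gives $\ell_j\ge0$. The difference $e_{ij}-e_{i,j+1}=\tau_j-u_i(p_j-p_{j+1})$ is a convex combination of $\tau_j$ and $\ell_j$ for $i\le j$, so it is non-negative too. Call $(t_{j+1},t_j)$ stage $j$. By (a) and (b), each particle served in stage $j$ has a class $i\le j$ and arrived in $[e_{i,j+1},e_{ij}]$.

\emph{Weights.} Since $t_k=u_kp_k$, all the $t_j$, $\tau_j$ and $e_{ij}$ are linear functions of the non-negative vector $\omega=(p_k,\ldots,p_N,\ell_k,\ldots,\ell_N)$. Call such a vector admissible if all $\tau_j\ge0$. For admissible $\omega$ put
\begin{equation*}
z=\sum_{j=k}^N\vartheta_j\tau_j,\qquad D=p_{k+1}+\sum_{j=k}^N\ell_j\ .
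\end{equation*}
Let $w_i(s)=\vartheta_j$ for $s\in(e_{i,j+1},e_{ij})$ and $\max\{i,k\}\le j\le N$, and let $w_i(s)=0$ for all other $s$. If $w_i(s)=\vartheta_j$ and $l<i$, then $s<e_{ij}\le e_{lj}$, and therefore $w_l(s)\le w_i(s)$. Consequently, at every time $s$,
\begin{equation}\label{eq:key}
e^{w\cdot x}-1=\sum_ie^{\sum_{l<i}w_lx_l}\big(e^{w_ix_i}-1\big)\le\sum_i\big(e^{w_iS_i(x)}-e^{w_iS_{i-1}(x)}\big)\ .
\end{equation}
So the joint cumulant $\Lambda(w)=w\cdot c+\int(e^{w\cdot x}-1)\nu(dx)$ is at most $\sum_i(\Lambda_i-\Lambda_{i-1})(w_i)$. We have $e_{ij}-e_{i,j+1}=\ell_j+(u_j-u_i)(p_j-p_{j+1})$. Integrating over $s$ and using \eqref{eq:K}, we get
\begin{equation}\label{eq:cost}
\begin{split}
z-\int\Lambda(w(s))\,ds&\ge\sum_{j=k}^N\Big[\ell_j\big(\vartheta_j-\Lambda_j(\vartheta_j)\big)+(p_j-p_{j+1})K_j(\vartheta_j)\Big]\\
&\ge gp_k+\varepsilon D\ ,
\end{split}
\end{equation}
because the second terms in the brackets add up to $gp_k+(g'-g)p_{k+1}$, or to $gp_k$ if $k=N$.

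Give weight $\vartheta_j$ to each unit of work served in stage $j$, so that the total weight is $z$. A batch $(s,x)$ with $s$ different from all the $e_{ij}$ carries weight at most $w(s)\cdot x$. Every batch carries weight at most
\begin{equation*}
f^*(x)=\max_{j\ge k}\vartheta_jS_j(x)\ .
\end{equation*}
Indeed, let $j$ be the latest stage in which some of the batch is served. Its classes are served in order, so only classes up to $j$ receive any weight, and each unit receives at most $\vartheta_j$. Since $\vartheta_j<\kappa_j$, both $\int(e^{f^*}-1)d\nu$ and $\E e^{f^*(x^0)}$ are finite.

\emph{Union bound.} Divide the space of vectors $\omega$ into unit cubes. In each cube that contains admissible vectors fix one of them, and mark its quantities with a circle. If the random vector $\omega$ lies in this cube, then $z$ and each $e_{ij}$ are within a constant $C_0$ of $z^\circ$ and $e_{ij}^\circ$. Let $E$ be the set of times within $C_0$ of some $e_{ij}^\circ$. Its length is bounded, and $w=w^\circ$ outside $E$. Put $f(s,x)=f^*(x)$ for $s\in E$ and $f(s,x)=w^\circ(s)\cdot x$ otherwise. If $\omega$ lies in the cube, then
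\begin{equation*}
F:=\int f\,d\Pi+f^*(x^0)+\int w^\circ(s)\cdot c\,ds\ \ge\ z^\circ-C\ .
\end{equation*}
The function $f$ is deterministic, and $\log\E e^F\le C+\int\Lambda(w^\circ(s))ds$. Let $\P'$ be $\P$ tilted by $e^F$. Splitting the range of $F$ into unit intervals $I$ and using \eqref{eq:cost}, we find
\begin{equation}\label{eq:cube}
\P(F\ge z^\circ-C)\le Ce^{-gp_k^\circ-\varepsilon D^\circ}\sup_I\P'(F\in I)\ .
\end{equation}

For every admissible vector,
\begin{equation}\label{eq:tk}
t_{k+1}=u_kp_{k+1}-\ell_k\le u_kD\ .
\end{equation}
Let $k\ge2$, and let $A$ be the part of $(e_{2k}^\circ,e_{1k}^\circ)$ that lies outside $E$ and to the right of $t_{k+1}^\circ$. On $A$ we have $w^\circ=(\vartheta,0,\ldots,0)$. Since $e_{2k}^\circ\ge0$, \eqref{eq:tk} gives $|A|\ge(u_2-u_1)p_k^\circ-C(1+D^\circ)$. By Lemma~\ref{lem:conc}, the supremum in \eqref{eq:cube} is at most $C(1+D^\circ)^{1/2}(1+p_k^\circ)^{-1/2}$. For $k=1$ we bound it by one.

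Admissibility gives $p_{j+1}\le p_j+b_j\ell_j$, so every coordinate of $\omega$ other than $p_k$ is at most $CD$. Hence, for integers $n,d\ge0$, at most $C(1+d)^{2N}$ cubes have $\lfloor p_k^\circ\rfloor=n$ and $\lfloor D^\circ\rfloor=d$. On $\{W>t\}$ we have $p_k>b_kt$. For $k\ge2$ we conclude that
\begin{equation*}
\P(W>t)\le C\sum_{n\ge(b_kt-2)^+}\frac{e^{-gn}}{\sqrt{1+n}}\ \sum_{d\ge0}(1+d)^{2N+1}e^{-\varepsilon d}\le Ct^{-1/2}e^{-b_kgt}\ ,
\end{equation*}
and for $k=1$ the same holds without the square roots. If in addition $Y(t)>Y(L)$, then $t_{k+1}>L$, so $D>b_kL$ by \eqref{eq:tk}. The second sum is then restricted to $d\ge b_kL-C$, which gives the factor $e^{-\varepsilon L}$.
\end{proof}

\end{document}
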